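# Censoring against True Conjunctive Background Knowledge Is as Tractable as Query Answering in ALCHI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Controlled Query Evaluation (CQE) over Description Logic ontologies, with policies made of arbitrary epistemic dependencies (EDs). Call a set of facts *harmless* if disclosing it opens no new breach of the policy, whichever true Boolean conjunctive queries the user already knows. The greatest harmless set is a censor that is sound for the skeptical CQE semantics and satisfies indistinguishability. Our main result is a dichotomy in data complexity. For every $\mathcal{ALCHI}$ TBox, either this censor is computable in polynomial time for every ED policy, or ordinary query answering is already coNP-hard. The first case covers $\mathcal{EL}$ and $\mathcal{RL}$ (without role chains or equality), as well as tractable TBoxes that have no Datalog rewriting. For denial policies, the same dichotomy holds for skeptical entailment of Boolean conjunctive queries over all optimal CQ-censors. We also show that the MPV censor of Marconi, Rieti and Rosati is coNP-hard for $\mathcal{EL}$ and $\mathcal{RL}$ and, as defined, is not a sound approximation of the skeptical semantics.

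## 1 Introduction

In *Controlled Query Evaluation* (CQE), a system withholds some answers so that its users cannot infer what a *policy* declares confidential [3,4]. Cima et al. [7] write policies as *epistemic dependencies* (EDs) $\forall\vec x\,(\mathrm K q_b\to\mathrm K q_h)$, which allow a user to learn $q_b$ only together with $q_h$. A set of consequences of the ontology that respects the policy is a *censor*.

Maximal censors are not unique, so the usual semantics reason over all of them. Marconi, Rieti and Rosati [16] show that two such semantics, GA- and IGA-entailment, are $\Pi^p_2$-complete in data complexity for DL-Lite$_{\mathcal R}$. Both also lack the confidentiality property called *indistinguishability*. These authors therefore propose an approximation, the *MPV censor*, which is tractable for DL-Lite$_{\mathcal R}$. They ask what happens for $\mathcal{EL}$ and $\mathcal{RL}$, and whether other principled approximations remain tractable for arbitrary EDs.

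Behind both questions lies a more general one: for which ontologies can arbitrary EDs be enforced efficiently, with a guarantee that nothing is withheld needlessly? Tractable query answering is clearly necessary, since the policy may be empty. We show that for $\mathcal{ALCHI}$ it is also sufficient, when the need to withhold a fact is judged against what the user may know from other sources.

**Example 1** (adapted from [16]). A hospital protects the diagnoses of minors. It reveals that a patient is a minor only if it also reveals that someone consented, and it never names that person:

$$
\begin{aligned}
&\forall x,y\,(\mathrm K(\mathsf{Minor}(x)\wedge\mathsf{affBy}(x,y))\to\bot),\\
&\forall x\,(\mathrm K\,\mathsf{Minor}(x)\to\mathrm K\,\exists y\,\mathsf{consent}(y,x)),\\
&\forall x,y\,(\mathrm K\,\mathsf{consent}(y,x)\to\bot).
\end{aligned}
$$

Let the TBox be $\{\exists\mathsf{affBy}^-\sqsubseteq\mathsf{Dis}\}$, and let the data be $\mathsf{Minor}(\mathsf{ann})$, $\mathsf{affBy}(\mathsf{ann},\mathsf d)$ and $\mathsf{consent}(\mathsf{bob},\mathsf{ann})$. The only maximal censor made of facts is $\{\mathsf{affBy}(\mathsf{ann},\mathsf d),\mathsf{Dis}(\mathsf d)\}$. However, a user may already know $\mathsf{Minor}(\mathsf{ann})$ and $\exists y\,\mathsf{consent}(y,\mathsf{ann})$. This knowledge is true and respects the policy, yet together with the censor it exposes the secret. The fact $\mathsf{Dis}(\mathsf d)$ carries no such risk. ∎

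We call a set of facts *harmless* if it opens no new breach of the policy when added to any set of true Boolean conjunctive queries (BCQs). Our results, all in data complexity, are the following.

1. There is a greatest harmless set, the *harmless censor*. It is contained in every maximal censor and satisfies indistinguishability (Proposition 5).
2. For every $\mathcal{ALCHI}$ TBox, either the harmless censor is computable in polynomial time for all ED policies, or ordinary query answering is coNP-hard (Theorem 4). The first case contains all Horn TBoxes of this logic. It also contains the tractable TBoxes that are not rewritable into Datalog, which are known to exist [15].
3. For denial policies, the same dichotomy holds for an established exact semantics: skeptical entailment of BCQs over all optimal CQ-censors (Theorem 5).
4. MPV-entailment is coNP-hard for a TBox in both $\mathcal{EL}$ and $\mathcal{RL}$, and so are two natural relaxations of harmlessness (Theorems 1 and 2). Moreover, the soundness theorem stated for the MPV censor fails (Proposition 4).

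The difficulty in Theorem 4 is that the user's knowledge ranges over infinitely many BCQs of unbounded size and arbitrary shape. We show that polynomially many BCQs, built from expanders, represent all of them.

Several ideas come from earlier work. Facts that can complete the proof of a secret are akin to the critical tuples of Miklau and Suciu [17]. Bonatti and Sauro [4] model background knowledge in CQE, and Cima et al. [8] study a given body of public knowledge under EDs. The closest guarantee is *safety* in data anonymization [1,9], which quantifies over all compliant external data, true or not, and does not involve EDs. Lembo, Rosati and Savo [14] study denials for DL-Lite$_{\mathcal R}$ and $\mathcal{EL}_\bot$, and show that censors made of BCQs can be easier to reason with than censors made of facts. Our construction adapts the reduction of Feder and Vardi [11] between forbidden-pattern problems and constraint satisfaction, using its derandomization by Kun [13].

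Sections 2 and 3 fix the background and the framework. Section 4 examines the MPV censor, and Section 5 defines the harmless censor. Section 6 gives the algorithm and the dichotomies, and Section 7 concludes.

## 2 Preliminaries

Atoms are built from unary and binary predicates and from *terms*, which are constants or variables. A *fact* is an atom without variables, and an *ABox* is a finite set of facts. We identify a BCQ with its set of atoms, and we rename variables apart when taking unions of BCQs. A BUCQ is a disjunction of BCQs. A *grounding* of a conjunctive query (CQ) replaces its free variables by constants.

A set of atoms is *over* a set $\vec a$ of constants if all its constants belong to $\vec a$. It *maps* to another set of atoms if there is a homomorphism between them that fixes constants.

An $\mathcal{ALCHI}$ *TBox* is a finite set of concept inclusions and role inclusions. Roles may be inverted, and concepts are built with Boolean operators and with existential and universal restrictions. We also admit role disjointness, so that DL-Lite$_{\mathcal R}$ [6] is included. The logics $\mathcal{EL}$ and $\mathcal{RL}$ are understood as fragments of $\mathcal{ALCHI}$. In particular, they have no role chains or equality.

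We write $\mathsf{cl}_{\mathcal T}(\mathcal A)$ for the set of facts over the constants of $\mathcal A$ that $\mathcal T\cup\mathcal A$ entails. Entailment from a BCQ reduces to entailment from an ABox by reading variables as fresh constants. In data complexity the TBox, the policy and the query are fixed. Predicates outside them play no role, so we fix a finite signature.

A TBox $\mathcal T$ is *materializable* [15] if, for every ABox $\mathcal A$ consistent with it, some model of $\mathcal T\cup\mathcal A$ satisfies only those BCQs over the constants of $\mathcal A$ that are entailed. Such a model is a *materialization*. Horn TBoxes are materializable and have polynomial-time query answering [10].

We use three known results.

**Proposition 1.** *Let $\mathcal T$ be an $\mathcal{ALCHI}$ TBox.*

*(i) If $\mathcal T$ is not materializable, then entailment of some BCQ under $\mathcal T$ is coNP-hard [12,15].*

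*(ii) For every BUCQ, entailment under $\mathcal T$ is in PTIME or is coNP-hard ([2], combined with [5,18]).*

A *$\Gamma$-colouring* $\gamma$ assigns an element of $\Gamma$ to each term in some set. We treat colours as fresh unary predicates, and write $X^\gamma$ for $X$ together with the colour atoms.

**Proposition 2** ([2]). *For every $\mathcal{ALCHI}$ TBox $\mathcal T$ and finite set $Q$ of CQs, there are a finite set $\Gamma$ and a number $m\ge2$ with the following property. Every grounding $q$ of a member of $Q$ has a set $\mathcal F_q$ of coloured BCQs, each with at most $m$ variables, such that for every BCQ $X$*

$$\mathcal T\cup X\not\models q\quad\text{iff}\quad\text{there is a $\Gamma$-colouring $\gamma$ such that no member of $\mathcal F_q$ maps to $X^\gamma$.}$$

*The domain of $\gamma$ may be any finite set containing the terms of $X$ and the constants of $q$.*

We call such a colouring *$q$-avoiding*. The proposition restates the translation in [2] of $\mathcal{ALCHI}$ with unions of CQs into monadic disjunctive Datalog. Colours are sets of intensional predicates. The members of $\mathcal F_q$ are the coloured rule bodies that violate a rule or derive the goal for $q$. To apply the translation, treat the constants of $q$ as answers, assert a dummy concept of all terms, and add the violations of role disjointness to the query as further disjuncts.

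The *incidence graph* of a relational structure joins each element to the facts containing it. The structure has *girth greater than $m$* if no fact repeats an element and every cycle of this graph passes through more than $m$ elements.

**Proposition 3** ([13, Theorem 1]). *Fix a finite relational signature and numbers $m,t$. From a finite structure $S$ one can construct in polynomial time a structure $S'$ of girth greater than $m$ such that $S'$ maps homomorphically to $S$ and, for every structure $H$ with at most $t$ elements, $S'$ maps to $H$ iff $S$ does.*

## 3 CQE Framework

We follow [7,16]. An *ED* is a sentence

$$\forall\vec x_1,\vec x_2\,(\mathrm K q_b(\vec x_1,\vec x_2)\to\mathrm K q_h(\vec x_2)),$$

whose *body* $q_b$ is a CQ and whose *head* $q_h$ is a CQ or $\bot$. It is a *denial* if its head is $\bot$, and *linear* if its body has one atom. Substituting constants for $\vec x_1,\vec x_2$ gives a *ground ED*. A *policy* $\mathcal P$ is a finite set of EDs. A theory *satisfies* $\mathcal P$ if it entails the head of every ground ED of $\mathcal P$ whose body it entails.

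A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal P,\mathcal A\rangle$ with $\mathcal T\cup\mathcal A$ consistent. As in [7], we assume throughout that $\mathcal T$ alone satisfies $\mathcal P$. A BCQ is *true* if $\mathcal T\cup\mathcal A$ entails it.

**Definition 1 (Censors).** A *CQ-censor* of $\mathcal E$ is a set $\mathcal C$ of true BCQs such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is a *GA censor* if $\mathcal C\subseteq\mathsf{cl}_{\mathcal T}(\mathcal A)$. A censor is *optimal* if it is inclusion-maximal among those of its kind.

**Definition 2 (Skeptical semantics).** A BUCQ $q$ is *GA-entailed* (respectively, *SC-entailed*) if $\mathcal T\cup\mathcal C\models q$ for every optimal GA censor (respectively, CQ-censor) $\mathcal C$. It is *IGA-entailed* if $\mathcal T\cup\mathcal C_{\mathsf{IGA}}\models q$, where $\mathcal C_{\mathsf{IGA}}$ is the intersection of the optimal GA censors.

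**Definition 3 (Indistinguishability).** A semantics satisfies *indistinguishability* if, for every instance $\langle\mathcal T,\mathcal P,\mathcal A\rangle$, the same BUCQs are entailed by some instance $\langle\mathcal T,\mathcal P,\mathcal A'\rangle$ in which $\mathcal T\cup\mathcal A'$ satisfies $\mathcal P$.

## 4 The MPV Censor

A set $V\subseteq\mathsf{cl}_{\mathcal T}(\mathcal A)$ is a *violation* with respect to $\mathcal C$ if $\mathcal T\cup V$ entails the body of some ground ED whose head $\mathcal T\cup\mathcal C$ does not entail. The MPV censor starts from $\mathcal C=\mathsf{cl}_{\mathcal T}(\mathcal A)$ and repeatedly removes all inclusion-minimal violations. In [16], Definition 6 recomputes the removed set in each round, whereas Algorithm 3 accumulates it. The two agree on the instances below.

Theorem 4 of [16] states that the MPV censor is contained in $\mathcal C_{\mathsf{IGA}}$. This is not always so.

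**Proposition 4.** *There is an instance with an empty TBox whose MPV censor contains a fact that is not GA-entailed.*

*Proof.* Let $\mathcal A$ consist of six facts $a,b,c,d,e,f$ with distinct predicates, and let $\mathcal P$ be

$$\mathrm Ka\to\mathrm Kc,\qquad\mathrm K(a\wedge b)\to\mathrm Ke,\qquad\mathrm K(c\wedge d)\to\bot,\qquad\mathrm K(e\wedge f)\to\bot.$$

The first round removes $\{c,d\}$ and $\{e,f\}$. The second removes $\{a\}$. The violation $\{a,b\}$ is not minimal, so the MPV censor is $\{b\}$.

The set $\{a,c,f\}$ is a GA censor. No censor extending it contains $d$ or $e$, and therefore none contains $b$. So it is optimal and omits $b$. □

The gap in [16] is that a minimal image of one body need not be minimal among all violations. This does not affect the polynomial upper bound proved there for DL-Lite$_{\mathcal R}$. That bound, however, does not extend to the other lightweight logics unless PTIME = NP.

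**Theorem 1.** *There is a TBox in both $\mathcal{EL}$ and $\mathcal{RL}$, and a policy of two denials, for which MPV-entailment of a fact is coNP-hard.*

*Proof.* Let $\mathcal T_0$ consist of

$$
\begin{aligned}
&\mathsf{Ok}\sqcap\mathsf{End}\sqsubseteq\mathsf{Sat},\qquad\mathsf{Sat}\sqsubseteq\mathsf{Ok},\\
&\mathsf{Ok}\sqcap\exists\mathsf{next}.\mathsf{Sat}\sqcap\exists\mathsf{pos}.(\mathsf{Ok}\sqcap\mathsf{Tr})\sqsubseteq\mathsf{Sat},\\
&\mathsf{Ok}\sqcap\exists\mathsf{next}.\mathsf{Sat}\sqcap\exists\mathsf{neg}.(\mathsf{Ok}\sqcap\mathsf{Fa})\sqsubseteq\mathsf{Sat}.
\end{aligned}
$$

Let $\mathcal P_0$ consist of $\mathrm K\,\mathsf{Sat}(c_1)\to\bot$ and $\forall x\,(\mathrm K(\mathsf{Tr}(x)\wedge\mathsf{Fa}(x))\to\bot)$.

For a CNF formula $\varphi=\psi_1\wedge\dots\wedge\psi_\ell$, the ABox $\mathcal A_\varphi$ contains:

- $\mathsf{next}(c_i,c_{i+1})$ for $i\le\ell$, and $\alpha=\mathsf{End}(c_{\ell+1})$, where $c_{\ell+1}$ has a fixed name;
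- $\mathsf{pos}(c_i,v)$ if $v$ is a literal of $\psi_i$, and $\mathsf{neg}(c_i,v)$ if $\neg v$ is;
- $\mathsf{Tr}(v)$ and $\mathsf{Fa}(v)$ for every propositional variable $v$;
- $\mathsf{Ok}(u)$ for each of these constants $u$.

Under denials, the MPV censor omits $\alpha$ iff $\alpha$ lies in a minimal violation. Equivalently, some GA censor $D$ ceases to be one when $\alpha$ is added.

If $\varphi$ is satisfiable, let $D$ contain the role facts, the $\mathsf{Ok}$ facts, and the $\mathsf{Tr}$ and $\mathsf{Fa}$ facts of a satisfying assignment. Then $D$ yields no $\mathsf{Sat}$ fact, whereas $D\cup\{\alpha\}$ yields $\mathsf{Sat}(c_1)$.

Conversely, for any such $D$, the derivation of $\mathsf{Sat}(c_1)$ from $D\cup\{\alpha\}$ uses $\alpha$. It therefore passes through every $c_i$, and finds in each clause a literal supported by $D$. By the second denial these literals are consistent, so $\varphi$ is satisfiable. □

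## 5 The Harmless Censor

For a set $\mathcal B$ of BCQs, let $\mathsf{req}(\mathcal B)$ be the set of heads of the ground EDs whose bodies $\mathcal T\cup\mathcal B$ entails. The *breaches* of $\mathcal B$ are the required heads that are missing:

$$\mathsf{br}(\mathcal B)=\{h\in\mathsf{req}(\mathcal B)\mid\mathcal T\cup\mathcal B\not\models h\}.$$

Thus $\mathcal T\cup\mathcal B$ satisfies $\mathcal P$ iff $\mathsf{br}(\mathcal B)=\emptyset$.

**Definition 4 (Harmless censor).** A *background* is any set of true BCQs. A set $\mathcal C\subseteq\mathsf{cl}_{\mathcal T}(\mathcal A)$ is *harmless* if

$$\mathsf{br}(\mathcal B\cup\mathcal C)\subseteq\mathsf{br}(\mathcal B)\qquad\text{for every background }\mathcal B.$$

The *harmless censor* $\mathcal C_{\mathsf H}$ is the union of all harmless sets. A BUCQ $q$ is *H-entailed* if $\mathcal T\cup\mathcal C_{\mathsf H}\models q$.

In Example 1, $\mathcal C_{\mathsf H}=\{\mathsf{Dis}(\mathsf d)\}$.

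**Proposition 5.** *For every CQE instance:*

*(i) $\mathcal C_{\mathsf H}$ is the greatest harmless set.*

*(ii) $\mathcal C_{\mathsf H}$ is a GA censor, and it is contained in every optimal GA censor and every optimal CQ-censor. Hence H-entailment implies IGA-, GA- and SC-entailment.*

*(iii) If $\mathcal T\cup\mathcal A$ satisfies $\mathcal P$, then $\mathcal C_{\mathsf H}=\mathsf{cl}_{\mathcal T}(\mathcal A)$.*

*(iv) If $\mathcal T$ is in DL-Lite$_{\mathcal R}$ and $\mathcal P$ is linear, then $\mathcal C_{\mathsf H}=\mathcal C_{\mathsf{IGA}}$.*

*Moreover, H-entailment satisfies indistinguishability.*

*Proof.* (i) The empty set is harmless. If $\mathcal C_1$ and $\mathcal C_2$ are harmless, then $\mathcal B\cup\mathcal C_1$ is again a background, so

$$\mathsf{br}(\mathcal B\cup\mathcal C_1\cup\mathcal C_2)\subseteq\mathsf{br}(\mathcal B\cup\mathcal C_1)\subseteq\mathsf{br}(\mathcal B).$$

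There are only finitely many harmless sets, so their union is harmless.

(ii) Adding $\mathcal C_{\mathsf H}$ to a censor gives a censor of the same kind. Apply this to the empty censor and to the optimal ones.

(iii) Modulo $\mathcal T$, every set $\mathcal B\cup\mathsf{cl}_{\mathcal T}(\mathcal A)$ is equivalent to $\mathcal A$, and so has no breaches.

(iv) Here $\mathcal C_{\mathsf{IGA}}$ is itself a GA censor [16]. In DL-Lite$_{\mathcal R}$, a one-atom query that follows from a consistent set of atoms follows from a single one. So a head required by $\mathcal B\cup\mathcal C_{\mathsf{IGA}}$ is either required by $\mathcal B$, or required and hence entailed by $\mathcal C_{\mathsf{IGA}}$. Thus $\mathcal C_{\mathsf{IGA}}$ is harmless, and (ii) gives equality.

For indistinguishability, take $\mathcal A'=\mathcal C_{\mathsf H}$ and use (ii) and (iii). □

Definition 4 allows existential variables in backgrounds, and it covers backgrounds that already contain a breach. Dropping either feature gives a weaker guarantee and a possibly larger censor, but is intractable already for Horn TBoxes.

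**Theorem 2.** *Suppose that Definition 4 is restricted to (i) backgrounds contained in $\mathsf{cl}_{\mathcal T}(\mathcal A)$, or to (ii) backgrounds that are CQ-censors. In either case, for $\mathcal T_0$ and a fixed policy, it is coNP-hard to decide whether a given fact belongs to some set that meets the restricted definition.*

*Proof.* (i) Under denials, a fact belongs to such a set iff it lies in no minimal violation. So the proof of Theorem 1 applies.

(ii) Add to $\mathcal P_0$ the ED $\mathrm K\,\exists x\,\mathsf{Ok}(x)\to\mathrm K\,\mathsf{Ok}(c_1)$ and, for each of the three roles $R$,

$$\forall y\,(\mathrm K\,\exists x,z\,(\mathsf{Ok}(x)\wedge R(z,y))\to\mathrm K\,\mathsf{Ok}(y)).$$

We show that, for $\mathcal A_\varphi$, the fact $\mathsf{Ok}(c_1)$ belongs to a qualifying set iff $\varphi$ is unsatisfiable.

Suppose that $\varphi$ is satisfiable. Let $\mathcal B$ contain the role facts, $\mathsf{End}(c_{\ell+1})$, and the $\mathsf{Tr}$ and $\mathsf{Fa}$ facts of a satisfying assignment. This is a censor. Any censor extending $\mathcal B\cup\{\mathsf{Ok}(c_1)\}$ would entail $\mathsf{Ok}$ of all role targets, and hence $\mathsf{Sat}(c_1)$. So no qualifying set contains $\mathsf{Ok}(c_1)$.

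Suppose that $\varphi$ is unsatisfiable. Let $\mathcal C$ contain all $\mathsf{Ok}$ facts, and let $\mathcal B$ be a CQ-censor. The union $\mathcal B\cup\mathcal C$ satisfies the new EDs and the second denial. Assume that it yields $\mathsf{Sat}(c_1)$. The derivation uses $\mathsf{Ok}$ only at $c_1$ and at targets of role atoms of $\mathcal B$. There are two cases.

- If $\mathcal T_0\cup\mathcal B\models\exists x\,\mathsf{Ok}(x)$, then by the new EDs $\mathcal B$ yields every fact of $\mathcal C$ that the derivation uses. So $\mathcal B$ yields $\mathsf{Sat}(c_1)$ and is not a censor.
- Otherwise $\mathcal B$ has no $\mathsf{Ok}$ or $\mathsf{Sat}$ atom, so these predicates are derived only for constants. The derivation then uses only true facts, and it must follow the whole chain to $c_{\ell+1}$. As in Theorem 1, it gives a satisfying assignment.

Both cases are contradictory, so $\mathcal C$ qualifies. □

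We next reduce harmlessness to a test on single facts.

**Definition 5 (Attack).** Let $\mathcal C$ be a finite set of true BCQs and let $\alpha\in\mathcal C$. An *attack on $\alpha$ with respect to $\mathcal C$* is a background $\mathcal B$ together with a head $h$ such that

$$h\in\mathsf{req}(\mathcal B\cup\{\alpha\}),\qquad h\notin\mathsf{req}(\mathcal B),\qquad\mathcal T\cup\mathcal B\cup\mathcal C\not\models h.$$

**Algorithm 1:** Harmless-Censor

> **input:** a CQE instance $\langle\mathcal T,\mathcal P,\mathcal A\rangle$
>
> 1. $\mathcal C\leftarrow\mathsf{cl}_{\mathcal T}(\mathcal A)$
> 2. **while** some $\alpha\in\mathcal C$ has an attack with respect to $\mathcal C$ **do** $\mathcal C\leftarrow\mathcal C\setminus\{\alpha\}$
> 3. **return** $\mathcal C$

**Lemma 1.** *Algorithm 1 returns $\mathcal C_{\mathsf H}$.*

*Proof.* The inclusion $\mathcal C_{\mathsf H}\subseteq\mathcal C$ is invariant. Indeed, an attack on $\alpha\in\mathcal C_{\mathsf H}$ with respect to $\mathcal C\supseteq\mathcal C_{\mathsf H}$ would give $h\in\mathsf{br}(\mathcal B\cup\mathcal C_{\mathsf H})\setminus\mathsf{br}(\mathcal B)$.

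Suppose that the output $\mathcal C$ is not harmless, and take $h\in\mathsf{br}(\mathcal B\cup\mathcal C)\setminus\mathsf{br}(\mathcal B)$. Since $\mathcal T\cup\mathcal B\not\models h$, we have $h\notin\mathsf{req}(\mathcal B)$. Add the facts of $\mathcal C$ to $\mathcal B$ one at a time, and let $\alpha$ be the first that makes $h$ required. The background reached just before $\alpha$ gives an attack on $\alpha$, contradicting termination. □

## 6 Computing the Harmless Censor

It remains to decide whether an attack exists. An attack needs to name only boundedly many constants, but it may need arbitrarily many variables. We first prove a gluing lemma. We then use it twice: to replace the set of all true BCQs by one finite BCQ, and to build representative backgrounds.

### 6.1 Gluing

Fix a finite set $\vec a$ of constants and a number $m$. Let $Z$ be a set of atoms over $\vec a$, possibly with colours. The *sort* of a variable $x$ of $Z$ is the set of all BCQs over $\vec a$, with variables among $y_1,\dots,y_m$, that map to $Z$ with $y_1\mapsto x$. The sort of $x$ determines its colours. The number of possible sorts depends only on $m$, on $|\vec a|$, and on the signature including the colours.

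A *patch* is a copy of a subset of $Z$, obtained by renaming variables injectively. Its variables inherit the sorts of their originals.

**Lemma 2.** *Let $Z'$ be a union of patches in which each variable has the same sort in all patches containing it. Suppose that every cycle in the incidence graph of variables and patches passes through more than $m$ variables. Then every subset $F$ of $Z'$ with at most $m$ variables maps to $Z$.*

*Proof.* The atoms of $F$ without variables belong to $Z$. Assign each other atom to a patch containing it, and join a patch to the variables of its assigned atoms. By the hypothesis on cycles, this graph is a forest. Root each tree at a variable, and let $F_x$ consist of the atoms assigned to patches below $x$.

We show, from the leaves upwards, that $F_x$ maps to $Z$ with $x$ sent to any prescribed variable of its sort. Consider a child patch of $x$, and map its atoms to their originals. Each child $y$ of the patch goes to a variable of its own sort, so by induction the map extends to $F_y$. Hence this whole branch maps to $Z$ with $x$ sent to some variable of its sort.

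The branch has at most $m$ variables, so it is recorded in that sort. It therefore also maps with $x$ sent to the prescribed variable. Distinct branches share only the variable $x$, and their maps combine.

Finally, distinct trees share no variables. □

### 6.2 A Finite Substitute for the True BCQs

Write the concept inclusions of $\mathcal T$ as one axiom $\top\sqsubseteq C_{\mathcal T}$ in negation normal form. A *tree query* is a constant-free CQ whose variables form a rooted tree, with the root as its only free variable. Its role atoms join a parent and a child, in either direction. Its out-degree is at most the number of existential restrictions in $C_{\mathcal T}$. For each $d$ there are finitely many tree queries of depth at most $d$.

Given $\mathcal A$ and $\vec a$, let $\Delta$ consist of $\vec a$ and the constants of $\mathcal A$. Let $U_d$ contain:

- all true facts over $\Delta$;
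- a fresh copy of every true BCQ $t(c)$, where $c\in\Delta$ and $t$ is a tree query of depth at most $d$.

Then $U_d$ is a true BCQ. For fixed $d$, it is computed with polynomially many entailment tests. A true BCQ need not map to $U_d$, but the following weaker property will suffice.

**Lemma 3.** *Let $\mathcal T$ be a materializable $\mathcal{ALCHI}$ TBox. Fix numbers $k,m$ and a finite colour set $\Lambda$. There is a number $d$ such that the following holds for every $\mathcal A$ consistent with $\mathcal T$, every $\vec a$ with $|\vec a|\le k$, and every $\Lambda$-colouring $\chi$ of $\Delta$ and the variables of $U_d$.*

*Every true BCQ $B$ over $\vec a$ has a $\Lambda$-colouring $\chi'$ of its variables such that every subset of $B^{\chi'}$ with at most $m$ variables maps to $U_d^\chi$.*

*Proof.* Let $\mathcal M$ be a materialization for $\mathcal A$, after asserting a dummy concept of the constants in $\vec a$. The *type* of an element of $\mathcal M$ is the set of subconcepts of $C_{\mathcal T}$ that it satisfies.

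For each $c\in\Delta$, build a tree $Y_c$ whose root $c$ stands for $c^{\mathcal M}$. A node of depth less than $d$ gets one child for each existential restriction in its type, and this child stands for a witness in $\mathcal M$. Nodes carry all concept atoms that hold in $\mathcal M$ for the elements they stand for. Parent–child pairs likewise carry all role atoms. The BCQ $Y_c$ holds in $\mathcal M$, so it is true. We may therefore regard it as part of $U_d$.

Compute sorts in $U_d^\chi$, treating the constants outside $\vec a$ as variables. Label each non-root node of $Y_c$ with its type and its sort. The number of possible labels does not depend on $\mathcal A$, $\chi$ or $d$. Choose $d$ larger than this number.

Call a node *blocked* if it is the first on its branch to repeat the label of an ancestor. Every branch that reaches depth $d$ contains a blocked node. Delete everything below the blocked nodes. Then attach below each blocked node a fresh copy of what remains below the matching ancestor, and repeat this indefinitely, copying colours as well. Let $\mathcal M'$ consist of the resulting trees and the true facts over $\Delta$.

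The structure $\mathcal M'$ is a model of $\mathcal T\cup\mathcal A$. Each node has the concept names of its type, and a child for every existential restriction in its type. Each pair of adjacent nodes carries exactly the role atoms of a pair in $\mathcal M$ with the same types. So the role axioms hold, and by induction on concepts every node satisfies all members of its type.

With its colours, $\mathcal M'$ is a union of patches of $U_d^\chi$. One patch consists of the facts over $\Delta$ and the first level of the trees, and each deeper edge is a further patch. The patches agree on sorts and form no cycle, so Lemma 2 applies.

Since $B$ is true, it maps to $\mathcal M'$. Give each variable of $B$ the colour of its image. A subset of $B^{\chi'}$ with at most $m$ variables maps to a subset of $\mathcal M'$ with at most $m$ terms outside $\vec a$, and from there to $U_d^\chi$. □

### 6.3 Representative Backgrounds

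An attack must entail enough to trigger an ED, while failing to entail certain other queries. The next lemma preserves both kinds of condition.

An *entailment oracle* for $\mathcal T$ decides $\mathcal T\cup X\models q$, where $X$ is a BCQ and $q$ is a grounding of one of finitely many fixed CQs.

**Lemma 4.** *Fix a materializable $\mathcal{ALCHI}$ TBox $\mathcal T$, a finite set $Q$ of CQs, and numbers $k,n$. Given $\mathcal A$ consistent with $\mathcal T$ and a set $\vec a$ of at most $k$ constants, one can compute in polynomial time, with an entailment oracle, a list $L(\vec a)$ of true BCQs over $\vec a$ with the following property.*

*Let $B$ be a true BCQ over $\vec a$. Suppose that $\mathcal T\cup B\cup X_i\not\models q_i$ for at most $n$ given pairs $(X_i,q_i)$, where $X_i$ is a BCQ and $q_i$ is a grounding of a member of $Q$. Then some $B^*\in L(\vec a)$ satisfies:*

*(a) $\mathcal T\cup B^*\cup X_i\not\models q_i$ for all $i$;*

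*(b) for every BCQ $X$ and every grounding $q$ of a member of $Q$, if $\mathcal T\cup B\cup X\models q$ then $\mathcal T\cup B^*\cup X\models q$.*

*Proof.* Take $\Gamma$ and $m$ from Proposition 2. All avoiding colourings below are defined on $\vec a$ as well. We use $n$ disjoint copies of $\Gamma$, so that one set of atoms can carry $n$ colourings. Let $\Sigma$ be the finite set of possible sorts for this signature.

A *piece* is a coloured set of atoms over $\vec a$ with variables $y_1,\dots,y_p$, where $0\le p\le m$, together with a sort from $\Sigma$ for each variable. A *profile* is a set of pieces. The number of profiles is bounded independently of $\mathcal A$. Let $d$ be given by Lemma 3 for the colour set $\Lambda=\Gamma^\Sigma$, and put $U=U_d$.

*Construction.* For each profile $\Pi$, form a relational structure $S$. Its elements are the pairs $(u,s)$, where $u$ is a term of $U$ and $s\in\Sigma$. It has a $p$-ary relation $R_e$ for every piece $e\in\Pi$ with $p\ge1$ variables. If these variables have sorts $s_1,\dots,s_p$, then

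$$R_e^S=\{((u_1,s_1),\dots,(u_p,s_p))\mid y_j\mapsto u_j\text{ maps the uncoloured part of $e$ to }U\}.$$

Apply Proposition 3 with $t=|\Gamma|$ to obtain $S'$. Regard the elements of $S'$ as variables. For every tuple of $R_e^{S'}$, place a copy of the uncoloured part of $e$ on that tuple. Add those uncoloured facts of the pieces in $\Pi$ that belong to $U$. Call the result $B_\Pi$.

Since $S'$ maps to $S$, the BCQ $B_\Pi$ maps to $U$, and so it is true. Let $L(\vec a)$ list all the $B_\Pi$. The construction takes polynomial time.

*Choice of the representative.* Given $B$, choose a $q_i$-avoiding colouring $\gamma_i$ of $B\cup X_i$ for each $i$. Let $Z$ be $B$ with all these colours on its variables and on $\vec a$. Every sequence of at most $m$ distinct variables of $Z$ induces a piece. This piece consists of the atoms of $Z$ on these variables and $\vec a$, together with the sorts of the variables in $Z$. Let $\Pi$ be the set of these pieces, and put $B^*=B_\Pi$. The facts of $B$ are true, so they belong to $B^*$.

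*Proof of (a).* Restore the colours on the copies of pieces in $B^*$. The tuples of $S'$ have no repeated entries, so these copies are patches of $Z$. They agree on sorts, because a homomorphism from $S'$ to $S$ assigns a single sort to each variable. By the girth of $S'$, Lemma 2 applies.

Colour the variables of $B^*$ by their $i$-th colour, and all other terms by $\gamma_i$. Suppose that a member of $\mathcal F_{q_i}$ maps to $B^*\cup X_i$ under this colouring. The part of its image that lies in $B^*$ has at most $m$ variables. By Lemma 2 it maps to $Z$, preserving colours and fixing $\vec a$. Extend this map by the identity on all other terms. The forbidden pattern then maps to $(B\cup X_i)^{\gamma_i}$, a contradiction. So the colouring is $q_i$-avoiding, which proves (a).

*Proof of (b).* Suppose that $\mathcal T\cup B^*\cup X\not\models q$, and let $\delta$ be a $q$-avoiding colouring. Extend it arbitrarily to the unused elements of $S'$. Define a structure $H$ with domain $\Gamma$ by

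$$R_e^H=\{(\delta(z_1),\dots,\delta(z_p))\mid(z_1,\dots,z_p)\in R_e^{S'}\}.$$

Then $\delta$ maps $S'$ to $H$. By Proposition 3 there is a homomorphism $\phi$ from $S$ to $H$.

Colour each term $u$ of $U$ with the function $\chi(u)=\phi(u,\cdot)\in\Gamma^\Sigma$, and colour any remaining constants of $\Delta$ arbitrarily. Lemma 3 gives a colouring $\chi'$ of the variables of $B$. For such a variable $x$, with sort $s(x)$ in $Z$, put

$$\delta'(x)=\chi'(x)(s(x)).$$

On all other terms let $\delta'$ agree with $\delta$.

Consider distinct variables $x_1,\dots,x_p$ of $B$, with $1\le p\le m$, and the piece $e\in\Pi$ that they induce. By Lemma 3, the atoms of $B$ on these variables and $\vec a$ map to $U$ by some $f$ with $\chi(f(x_j))=\chi'(x_j)$. The tuple of pairs $(f(x_j),s(x_j))$ therefore lies in $R_e^S$. Applying $\phi$ gives

$$(\delta'(x_1),\dots,\delta'(x_p))\in R_e^H.$$

By the definition of $H$, the BCQ $B^*$ contains a copy of these atoms whose variables have exactly these colours under $\delta$.

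Now suppose that a member of $\mathcal F_q$ maps to $(B\cup X)^{\delta'}$. Its image contains at most $m$ variables of $B$. Send them, if there are any, to the copy just found, and fix all other terms. The forbidden pattern then maps to $(B^*\cup X)^\delta$, a contradiction. So $\delta'$ is $q$-avoiding, and $\mathcal T\cup B\cup X\not\models q$. □

### 6.4 The Dichotomy

**Lemma 5.** *Fix a materializable $\mathcal{ALCHI}$ TBox $\mathcal T$, a policy $\mathcal P$ and a number $\ell$. Given $\mathcal A$, a finite set $\mathcal C$ of true BCQs, and $\alpha\in\mathcal C$ with at most $\ell$ constants, the existence of an attack on $\alpha$ with respect to $\mathcal C$ is decidable in polynomial time with an entailment oracle.*

*Proof.* Let $v\ge1$ bound the number of universal variables of an ED in $\mathcal P$. Enumerate the ground EDs over the constants of $\mathcal A$, $\mathcal P$ and $\mathcal C$ and $v$ spare constants. There are polynomially many.

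For such a ground ED, with body $b$ and head $h$, let $\vec a$ consist of the constants of $b$, $h$, $\alpha$ and $\mathcal P$, and one spare constant. Its size is bounded by a fixed number $k$. Apply Lemma 4 with $n=1+|\mathcal P|k^v$, and with $Q$ the set of bodies and heads of $\mathcal P$ other than $\bot$. Accept if some $B^*\in L(\vec a)$ satisfies:

1. $\mathcal T\cup B^*\cup\{\alpha\}\models b$;
2. $\mathcal T\cup B^*\not\models b'$ for every ground ED over $\vec a$ with body $b'$ and head $h$;
3. $\mathcal T\cup B^*\cup\mathcal C\not\models h$.

Condition 3 holds automatically when $h=\bot$, since all the BCQs involved are true.

Suppose that the procedure accepts. We claim that $h\notin\mathsf{req}(\{B^*\})$. Otherwise $\mathcal T\cup B^*$ entails the body of some ground ED with head $h$. The constants of that body outside $\vec a$ occur in none of $\mathcal T$, $B^*$, $\mathcal P$ and $h$. Replacing them by a member of $\vec a$ preserves both the entailment and the head, which contradicts Condition 2. So $B^*$ and $h$ form an attack.

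Conversely, take an attack $(\mathcal B,h)$, and let $b$ be a body witnessing $h\in\mathsf{req}(\mathcal B\cup\{\alpha\})$. After permuting the constants outside $\mathcal A$, $\mathcal P$ and $\mathcal C$, we may assume that this ground ED is enumerated. By compactness, a finite subset of $\mathcal B$ already yields $b$ together with $\alpha$. Take its conjunction, and replace the constants outside $\vec a$ by distinct fresh variables. Call the result $B$.

The BCQ $B$ follows from $\mathcal B$. It is therefore true and satisfies Conditions 2 and 3. It also satisfies Condition 1, because the replaced constants do not occur in $\mathcal T$, $\alpha$ or $b$. Lemma 4 gives $B^*\in L(\vec a)$ that satisfies Conditions 2 and 3 by (a), and Condition 1 by (b). □

**Theorem 3.** *For every materializable $\mathcal{ALCHI}$ TBox and every ED policy, the harmless censor is computable in polynomial time in data complexity with an entailment oracle for that TBox.*

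*Proof.* The set $\mathsf{cl}_{\mathcal T}(\mathcal A)$ has polynomial size and is computed with the oracle. Algorithm 1 makes at most quadratically many attack tests in the size of this set. Apply Lemmas 1 and 5. □

In particular, H-entailment is in PTIME for every Horn-$\mathcal{ALCHI}$ TBox, and hence for DL-Lite$_{\mathcal R}$, $\mathcal{EL}$ and $\mathcal{RL}$. This bound is tight already for the empty TBox, by Proposition 5(iv) and [16, Theorem 3]. For arbitrary $\mathcal{ALCHI}$ TBoxes we obtain our main result.

**Theorem 4.** *For every $\mathcal{ALCHI}$ TBox $\mathcal T$, one of the following holds in data complexity.*

*(i) For every ED policy, the harmless censor is computable in polynomial time, and H-entailment of every BUCQ is in PTIME.*

*(ii) Ordinary entailment of some BUCQ under $\mathcal T$ is coNP-hard. Hence every CQE semantics that withholds nothing under the empty policy is coNP-hard for $\mathcal T$.*

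*The two cases exclude each other unless PTIME = NP.*

*Proof.* Suppose that (ii) fails. By Proposition 1, $\mathcal T$ is materializable and entailment of every BUCQ is in PTIME. A fixed CQ has finitely many groundings up to renaming constants, so the oracle of Theorem 3 runs in polynomial time. Once $\mathcal C_{\mathsf H}$ is computed, H-entailment is one more entailment test.

Under the empty policy, H-entailment is ordinary entailment by Proposition 5(iii). This gives the last statement. □

For denial policies, the attack test also decides an exact skeptical semantics.

**Theorem 5.** *For every $\mathcal{ALCHI}$ TBox $\mathcal T$, either SC-entailment of every BCQ under every policy of denials is in PTIME in data complexity, or ordinary entailment of some BUCQ under $\mathcal T$ is coNP-hard.*

*Proof.* An optimal CQ-censor contains every BCQ that it entails together with $\mathcal T$. So a BCQ $q$ is SC-entailed iff it belongs to all optimal CQ-censors. We show that this holds iff $q$ is true and has no attack with respect to $\{q\}$.

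Under denials, an attack on $q$ is a CQ-censor $\mathcal B$ such that $\mathcal B\cup\{q\}$ is not one. An optimal CQ-censor that omits a true $q$ is such an attack. Conversely, by compactness the union of a chain of CQ-censors is a CQ-censor. By Zorn's lemma an attack therefore extends to an optimal CQ-censor, which must omit $q$.

Now apply Lemma 5 and Proposition 1, as in Theorem 4. □

Unless PTIME = NP, Theorem 5 does not extend to arbitrary EDs. For them, SC-entailment is coNP-hard even with an empty TBox [7].

## 7 Conclusions

For $\mathcal{ALCHI}$ TBoxes, arbitrary ED policies can be enforced in polynomial time whenever queries can be answered in polynomial time. The censor that achieves this is sound for the skeptical semantics and satisfies indistinguishability. It is the greatest set of facts that opens no new breach for any true conjunctive background. Its optimality is relative to this guarantee: as Example 1 shows, it can be smaller than $\mathcal C_{\mathsf{IGA}}$.

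The results concern data complexity. The degree of the polynomial depends on the TBox and the policy, and the constants in Lemmas 3 and 4 are very large, so an implementation would need more direct constructions for particular logics. We leave open the extension to transitive roles, role chains and number restrictions. We also leave open whether the harmless censor is computable for non-materializable TBoxes.
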